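\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hmargin=2.5cm,vmargin=3.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cv}[1]{\mathbf{#1}}
\newcommand{\xref}{\mathbf{x}_{\mathrm{ref}}}
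\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Non-convergent and chaotic tracking errors]{Non-convergent and chaotic tracking errors for the adjoint trace feedback on odd orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ara\'ujo proved that, under the feedback built from the function $\tr \Ad$, the error in tracking a periodic trajectory of a left-invariant driftless system on a compact Lie group accumulates only on equilibria. We ask whether the error converges. It does if the reference trajectory is regular. For the constant reference we construct, on each $\SO(n)$ with $n \geq 5$ odd, a controllable system with $\dim \SO(n) - 2$ inputs for which an open set of initial errors have tori as $\omega$-limit sets. We then take any time-periodic vector field on a ball, pointing inward on the boundary, and construct a system on some $\SO(n)$ whose errors, on an open set, follow in logarithmic time the orbits of arbitrarily small perturbations of that field. In particular, the $\omega$-limit set can be homeomorphic to a strange attractor for almost every initial error in an open set.
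\end{abstract}

\maketitle

\section{Introduction}

This work is about the long-time behavior of the tracking error in the feedback scheme that Ara\'ujo~\cite{araujo} developed, after Silveira, Pereira da Silva and Rouchon~\cite{spr}, for left-invariant driftless systems on compact Lie groups. The error follows a vector field $W$ along which the analytic function $V = \tr \Ad$ is non-decreasing. By~\cite[Theorem~3.7]{araujo}, whatever the periodic reference trajectory, all the $\omega$-limit points are zeros of $W$. For the gradient flow of an analytic function, {\L}ojasiewicz~\cite{loj} improves such a statement to convergence to a single point. We show that for $W$ this improvement is impossible unless the reference is restricted, and that the $\omega$-limit sets can be as complicated as strange attractors.

When the reference is constant, $W$ is a sub-Riemannian gradient. The closest earlier result we know of is due to Dinh, Kurdyka and Orro~\cite{dko}, who showed that a trajectory of the sub-Riemannian gradient of a suitably chosen polynomial can accumulate on a closed curve. Here the function is prescribed, the distribution is left-invariant and its metric comes from the Killing form, so that all we may choose is a subspace of the Lie algebra. We know of no earlier non-convergent example in this setting. The idea of realizing a dense set of vector fields on a center manifold is borrowed from the theory of parabolic equations, see Pol\'a\v{c}ik~\cite{polacik}; see also Tao~\cite{tao} for a universality theorem in mechanics. In those works the prescribed flow is a subsystem of the given one. The function $V$ rules this out for recurrent flows, and our dynamics appears only after a manifold of equilibria is blown up.

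In Section~\ref{sec:problem} we recall the feedback and observe that the error converges when the reference is regular in the sense of~\cite{araujo}, that is, of corank zero. From there on we work with the constant reference on $\SO(n)$, $n$ odd. In Section~\ref{sec:slow} we introduce a family of systems having a manifold of degenerate equilibria, and compute the slow drift along it.

In Section~\ref{sec:two} we deduce that convergence fails on an open set already in corank two, for every odd $n \geq 5$ (Theorem~\ref{thm:tori}). Section~\ref{sec:universal} contains the main result (Theorem~\ref{thm:main}): up to an arbitrarily small perturbation, every inward pointing time-periodic vector field on a ball governs the drift of an open set of errors, for some system on some $\SO(n)$. The statement about strange attractors is Corollary~\ref{cor:strange}. The case of corank one is left open.

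Our main outside tool is the theory of normally hyperbolic manifolds~\cite{fen71,fen77,hps}, in the form stated in Lemma~\ref{lem:fenichel}. For hyperbolic attractors we rely on~\cite{br,kh}. Some elementary facts are explained in footnotes.

\section{The convergence problem for the tracking error} \label{sec:problem}

Let $G$ be a compact connected Lie group, with an $\Ad$-invariant inner product on its Lie algebra $\g$. Let $X_1, \ldots, X_m \in \g$ span a bracket-generating subspace $\Gamma$, and let $\xref$ be a smooth $T$-periodic trajectory of
\begin{align*}
\dot{\cv{x}} = \sum_{j=1}^m u_j X_j(\cv{x}).
\end{align*}
Put $V = \tr \Ad$, and let $\nabla V(w) \in \g$ be its gradient at $w$, left-translated to the identity $e$. The feedback of~\cite{araujo} adds to the reference controls the corrections
\begin{align*}
a_j(t,w) = \la \nabla V(w), \Ad(\xref(t)) X_j \ra,
\end{align*}
evaluated at the \emph{tracking error} $\cv{w} = \cv{x} \cdot \xref^{-1}$. The error is then an integral curve of
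\begin{align*}
W(t,w) = \sum_{j=1}^m a_j(t,w) \Ad(\xref(t)) X_j(w),
\end{align*}
and $\frac{\dd}{\dd t} V(\cv{w}) = \sum_j a_j(t, \cv{w})^2$. We write $\omega(w_0)$ for the $\omega$-limit set of the integral curve with $\cv{w}(0) = w_0$.

\begin{Def}
The \emph{corank} of $\xref$ is the codimension in $\g$ of $\Span\{\Ad(\xref(t)) X_j : t \in \R, \ 1 \leq j \leq m\}$. The trajectories of corank zero are those called \emph{regular} in~\cite{araujo}.
\end{Def}

The regular case yields to the usual discrete form of {\L}ojasiewicz's argument (cf.~\cite{ama}).

\begin{Prop} \label{prop:regular}
If $\xref$ is regular then every integral curve of $W$ has finite length on $[0, \infty)$, and hence converges.
\end{Prop}

\begin{proof}
Let $w_i = \cv{w}(iT)$, $V_\infty = \lim_{t \to \infty} V(\cv{w}(t))$, $\Delta_i = V_\infty - V(w_i)$ and $\epsilon_i = (\Delta_i - \Delta_{i+1})^{1/2}$. Below, $c$ denotes constants independent of $i$. By Cauchy--Schwarz the length of $\cv{w}$ on $[iT, (i+1)T]$ is at most $c \epsilon_i$. The $a_j$ are periodic in $t$ and Lipschitz in $w$, so
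\begin{align*}
\int_0^T \sum_j a_j(t, w_i)^2 \, \dd t \leq c \epsilon_i^2.
\end{align*}
By regularity the left-hand side is a positive definite quadratic form in $\nabla V(w_i)$. Hence $|\nabla V(w_i)| \leq c \epsilon_i$.

The {\L}ojasiewicz inequality~\cite{loj} gives $\gamma \in (0,1)$ such that $|V - V_\infty|^\gamma \leq c |\nabla V|$ near the compact set $V^{-1}(V_\infty)$. For large $i$ with $\Delta_i > 0$ we get
\begin{align*}
\epsilon_i \leq c (\Delta_i - \Delta_{i+1}) \Delta_i^{-\gamma} \leq c (\Delta_i^{1-\gamma} - \Delta_{i+1}^{1-\gamma}),
\end{align*}
while $\epsilon_i = 0$ if $\Delta_i = 0$. Therefore $\sum \epsilon_i < \infty$.
\end{proof}

From now on $G = \SO(n)$, with $n \geq 5$ odd. A star denotes transposition, $\la X, Y \ra = \frac12 \tr(X^* Y)$ on $\g$, and $\pi_\Gamma$ is the orthogonal projection onto $\Gamma$. For $a, y \in \R^n$ we put $a \wedge y = a y^* - y a^*$, so that $\la X, a \wedge y \ra = \la Xy, a \ra$ for $X \in \g$. We write $J = \left( \begin{smallmatrix} 0 & -1 \\ 1 & 0 \end{smallmatrix} \right)$.

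Our subspaces $\Gamma$ will have codimension less than $n - 1$, which makes them bracket-generating.\footnote{A proper subalgebra $\mathfrak{h}$ of codimension $c$ acts on $\mathfrak{h}^\perp$ by skew-symmetric maps. The kernel of this action is a proper ideal of the simple algebra $\so(n)$, so it is zero. Thus $\binom{n}{2} \leq c + \binom{c}{2}$, that is, $c \geq n-1$.} We always take for $X_1, \ldots, X_m$ an orthonormal basis of $\Gamma$, and the constant reference $\xref \equiv e$. Its corank is the codimension of $\Gamma$, and $W$ becomes the autonomous field
\begin{align*}
W_\Gamma(w) = w \, \pi_\Gamma \nabla V(w).
\end{align*}

Everything will happen near the involutions $\sigma_y = 2 y y^* - I \in G$, where $|y| = 1$. Conjugation by $\sigma_y$ is the identity on $\kk_y = \{X \in \g : Xy = 0\}$ and minus the identity on $\kk_y^\perp = \{a \wedge y : a \perp y\}$. Near these points the gradient of $V$ can serve as a coordinate.

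\begin{Lem} \label{lem:coord}
There is an analytic map $\nu(p) = p + O(|p|^2)$ from a ball about $0 \in \g$ to $\g$, with $\ker \nu(p) = \ker p$, such that
\begin{align*}
(y,p) \longmapsto w = \sigma_y \ex^{\nu(p)} \qquad (|y| = 1, \ py = 0)
\end{align*}
is a local diffeomorphism to $G$ which identifies only $(y,p)$ with $(-y,p)$, and $\nabla V(w) = -(2n-8) p$. Along any curve,
\begin{align}
w^{-1} \dot w &= -2 (\ex^{-\nu} \dot y) \wedge y + \DD_p \dot p, \label{eq:mc} \\
(w^{-1} \dot w) y &= -(I + \ex^{-\nu}) \dot y, \label{eq:ydot}
\end{align}
where $\DD_p X = \ex^{-\nu(p)} \frac{\dd}{\dd s} \ex^{\nu(p + sX)} \big|_{s=0}$, so that $\DD_p = I + O(|p|)$.
\end{Lem}

\begin{proof}
The points $w = \sigma_y \ex^\nu = 2yy^* - \ex^\nu$, with $\nu \in \kk_y$ small, form a tubular neighborhood of the projective space $\{\sigma_y\}$. Since $V(w) = \frac12 ((\tr w)^2 - \tr w^2)$, at such a point
\begin{align*}
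\nabla V(w) = (w^2 - w^{-2}) - (\tr w)(w - w^{-1}) = 2 \sinh 2\nu + 2(2 - \tr \ex^\nu) \sinh \nu.
\end{align*}
Call the last expression $-(2n-8) \varphi(\nu)$. The map $\varphi: \g \to \g$ is analytic, commutes with conjugations, and satisfies $\varphi(\nu) = \nu + O(|\nu|^2)$. Let $\nu(\cdot)$ be its local inverse. Then $p$ and $\nu(p)$ commute with the same involutions $\sigma_y$, so they have the same kernel.

Identity~\eqref{eq:mc} follows from $\sigma_y \dot\sigma_y = -2 \dot y \wedge y$. To get~\eqref{eq:ydot}, differentiate $wy = y$ and use $w^{-1} \dot y = -\ex^{-\nu} \dot y$.
\end{proof}

We take the ball so small that $\DD_p$ and $I + \ex^{-\nu}$ are invertible. After multiplying time by the constant $2n - 8$, the equation to be studied is
\begin{align} \label{eq:flow}
w^{-1} \dot w = u, \qquad u = -\pi_\Gamma p.
\end{align}

\section{Some results on slow manifolds} \label{sec:slow}

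We begin with the known result that we need, which has nothing to do with groups.

\begin{Lem}[Fenichel; Hirsch, Pugh and Shub] \label{lem:fenichel}
Let $\mathcal{E} \to S$ be a smooth vector bundle, $S_0 \subset S$ open and relatively compact, and $l \geq 2$. Let $Y_*$ be a smooth vector field near the zero section which is tangent to the fibers and vanishes on that section. Assume that its linearization in each fiber has only eigenvalues of negative real part. Fix a compact neighborhood $\mathcal{N}$ of $\overline{S_0}$ in its domain. If $Y$ is close enough to $Y_*$ in $C^{l+1}(\mathcal{N})$, then:
\begin{enumerate}
\item $Y$ is tangent to the graph $\mathcal{G}$ of a $C^l$ section $\Psi$ over $S_0$, and $\|\Psi\|_{C^l} \to 0$ as $Y \to Y_*$. If $Y$ and $Y_*$ are both tangent to a subbundle, then $\mathcal{G}$ lies in it.
\item There is a $C^1$ submersion $\Theta$ from an open neighborhood of $\mathcal{G}$ onto $\mathcal{G}$, equal to the identity on $\mathcal{G}$, with the following property. If the forward orbit of $\Theta(q)$ stays in $\mathcal{G}$, then that of $q$ stays in $\mathcal{N}$, and the distance between the two at equal times decays exponentially.
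\end{enumerate}
\end{Lem}

For a closed manifold $S = S_0$, this is the persistence and local uniqueness of a normally hyperbolic manifold~\cite{fen71,hps}, together with the smoothness of its stable fibration~\cite{fen77}. All the rate conditions hold because $Y_*$ vanishes on $S$. The general case follows by the customary cutoff.\footnote{Choose a compact manifold with boundary in $S$ whose interior contains $\overline{S_0}$. Outside a neighborhood of $\overline{S_0}$, replace $Y$ by a convex combination of $Y$ and $Y_*$ which equals $Y_*$ near the boundary. Then extend $\mathcal{E}$ and $Y_*$ to the double by a folding map, and use sufficiently short stable fibers.}

We return to $\SO(n)$ and describe our systems. Write $\R^n = \R^d \oplus E$, with $d \geq 3$ odd, and denote the two components of a vector $y$ by $y_0$ and $y_E$. Linear maps defined on one summand are extended by zero on the other. The data are:
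\begin{itemize}
\item an invertible $A \in \so(E)$, so small that $2A$ lies in the ball of Lemma~\ref{lem:coord};
\item linear maps $K: \R^k \to \so(E)$ and $b: \R^k \to \mathrm{Hom}(\R^d, E)$ such that $K(z) \perp A$ for all $z$ and
\begin{align*}
z \longmapsto B(z) = K(z) + b(z) - b(z)^* \in \g
\end{align*}
is injective.
\end{itemize}
We define
\begin{align} \label{eq:Gamma}
\Gamma = (\R A \oplus B(\R^k))^\perp, \qquad C(z) = b(z)^* A^{-1} b(z) \in \so(d).
\end{align}
The subspace $\Gamma$ has codimension $k+1$ and contains $\so(d)$.

Let $\Sph_+$ be the hemisphere $\{x \in \R^d : |x| = 1, \ x_1 > 0\}$. For $(x,r) \in \Sph_+ \times (0,2)$ let $w_{x,r} \in G$ be the point with $(y,p) = (x, rA)$. These points form an embedded manifold $\mathcal{C}$ of zeros of $W_\Gamma$. We abbreviate $\DD_r = \DD_{rA}$ and $\nu_r = \nu(rA) \in \so(E)$. There is an orthogonal splitting
\begin{align} \label{eq:split}
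\Gamma = \{v \wedge x : v \in T_x \Sph_+\} \oplus \Gamma_x, \qquad \Gamma_x = \{h \in \Gamma : hx \in E\},
\end{align}
and we fix a smooth trivialization of the bundle $(\Gamma_x)$ over $\Sph_+$.

\begin{Def}
Let $H: \g \to \g$ be the map $X \mapsto \dd p(w_{x,r} X)$, and let $L = L_{x,r}$ be the restriction of $\pi_{\Gamma_x} H$ to $\Gamma_x$. We say that $(x,r)$ is \emph{damped} if all the eigenvalues of $L$ have positive real part.
\end{Def}

The hypothesis on $\beta$ in the following criterion is the Hautus controllability condition.

\begin{Lem} \label{lem:damped}
Fix an invertible $A_0 \in \so(E)$. Let $\mathcal{B}$ be a compact set of linear maps $\beta: \R^k \to E$ such that $\beta^* a \neq 0$ for every complex eigenvector $a$ of $A_0$. Suppose that the data depend on $\delta > 0$, with $A = \delta^2 A_0$ and $B = B_0 + O(\delta)$, where $B_0$ is injective. Then, for $\delta$ small enough, $(x,r)$ is damped whenever $\frac12 \leq r \leq \frac32$ and the map $\beta: z \mapsto \delta^{-1} b(z) x$ belongs to $\mathcal{B}$.
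\end{Lem}

\begin{proof}
Conjugation by $\sigma_x$ fixes $w_{x,r}$ and therefore commutes with $H$. So $H$ preserves $\kk_x$ and $\kk_x^\perp$. From~\eqref{eq:mc}, \eqref{eq:ydot} and $\dot p y = -p \dot y$ we obtain
\begin{align*}
H X &= \DD_r^{-1} X = X + O(\delta^2 |X|) && (X \in \kk_x), \\
H(a \wedge x) &= \big( rA (I + \ex^{-\nu_r})^{-1} a \big) \wedge x = \tfrac{r}{2} \delta^2 (A_0 a) \wedge x + O(\delta^4 |a|) && (a \in E).
\end{align*}
Write $B(z) = B_\kk(z) + \delta (\beta z) \wedge x$ with $B_\kk(z) \in \kk_x$. Then $B_\kk^* B_\kk = Q + O(\delta)$, where $Q = B_0^* B_0$ is positive definite. For $a \in E$ the element
\begin{align*}
\hat a = a \wedge x - \delta B_\kk (B_\kk^* B_\kk)^{-1} \beta^* a
\end{align*}
is orthogonal to $A$, to every $B(z)$ and to $\Gamma \cap \kk_x$, and $\hat a x = a$. Hence $\Gamma_x$ is the orthogonal sum of $\Gamma \cap \kk_x$ and $\{\hat a : a \in E\}$. The Gram matrix of $a \mapsto \hat a$ is $I + O(\delta^2)$. In this decomposition,
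\begin{align*}
L = \begin{pmatrix} I + O(\delta^2) & O(\delta^3) \\ O(\delta^3) & \delta^2 L_1 + O(\delta^3) \end{pmatrix}, \qquad L_1 = \frac{r}{2} A_0 + \beta Q^{-1} \beta^*.
\end{align*}

If $a$ is a complex unit eigenvector of $L_1$, the real part of its eigenvalue is $|Q^{-1/2} \beta^* a|^2$. This is positive, for otherwise $a$ would be an eigenvector of $A_0$ with $\beta^* a = 0$. So the Lyapunov equation $P L_1 + L_1^* P = 2I$ has a positive definite solution $P$, which is bounded by compactness. The symmetric part of $\diag(I,P) L$ is $\diag(I + O(\delta^2), \delta^2 I) + O(\delta^3)$. It is positive definite for small $\delta$, which proves the lemma.
\end{proof}

Near $\mathcal{C}$ we define functions $x, r, z, v, h$ by
\begin{align*}
x = y_0 / |y_0|, \qquad p = rA + B(z) - u, \qquad u = v \wedge x + h,
\end{align*}
the last being the splitting~\eqref{eq:split}. We give $z$ weight $1$ and $h$ weight $3$. The symbol $O_j$ stands for a smooth function of $(x,r,z,h)$ whose Taylor expansion in $(z,h)$ at the origin has only terms of weight at least $j$.

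\begin{Lem} \label{lem:expand}
The functions $(x,r,z,h)$ are coordinates near $\mathcal{C} = \{z = 0, \ h = 0\}$, and
\begin{align} \label{eq:yE}
y_E = -r^{-1} A^{-1} b(z) x + O_2, \qquad v = r^{-1} C(z) x + O_3.
\end{align}
Put $\chi = -\frac{1}{2r} C(z) x$. Then~\eqref{eq:flow} reads
\begin{align} \label{eq:normal}
\dot x = \chi + O_3, \qquad \dot r = O_3, \qquad \dot z = O_3, \qquad \dot h = -L h + h_3(x,r,z) + O_4,
\end{align}
where $h_3$ is a homogeneous cubic polynomial in $z$.
\end{Lem}

\begin{proof}
We have $y_0 = (1 - |y_E|^2)^{1/2} x$. The two components of the constraint $py = 0$ are
\begin{align*}
rA y_E + K(z) y_E + b(z) y_0 - (hy)_E = 0, \qquad |y_0| v + b(z)^* y_E + (h y_E)_0 = 0.
\end{align*}
The component along $x$ is redundant, because $py \perp y$. On $\mathcal{C}$ the derivative of the remaining equations with respect to $(y_E, v)$ is $\diag(rA, I)$. By the implicit function theorem $(x,r,z,h)$ are coordinates, and $y_E = O_1$. The two equations now give~\eqref{eq:yE}.

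For any smooth function $\psi$ we have $\dot\psi = \dd\psi(w (v \wedge x)) + \dd\psi(wh)$. The second term is $O_3$. The first is linear in $v = O_2$, so up to $O_3$ it can be computed at $w = w_{x,r}$. There, by~\eqref{eq:mc}, $w(v \wedge x)$ is the vector tangent to $\mathcal{C}$ with $\dot x = -v/2$ and $\dot r = 0$. This proves the first three equations in~\eqref{eq:normal}.

For $\psi = h$ the same argument shows that the first term is a product $O_1 \cdot O_2$, hence of the form $h_3 + O_4$. Since $h = \pi_{\Gamma_x} u$ and $u = 0$ on $\mathcal{C}$, the second term is $-Lh + O_4$.
\end{proof}

Over the damped points consider the submanifold $\Sigma = \{h = L^{-1} h_3(x,r,z)\}$. At the points of $\Sigma$,
\begin{align} \label{eq:RZ}
\dot h = O(|z|^4), \qquad \dot r = R(x,r,z) + O(|z|^4), \qquad \dot z = Z(x,r,z) + O(|z|^4),
\end{align}
with $R$ and $Z$ homogeneous cubic polynomials in $z$. They can be found without computing $h_3$.

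\begin{Lem} \label{lem:cubic}
For every $\tilde z \in \R^k$,
\begin{gather}
\la A, \DD_r (RA + B(Z)) \ra = 0, \label{eq:I} \\
\begin{split}
&\la B(\tilde z), \DD_r (RA + B(Z)) \ra + \frac2r \la \ex^{\nu_r} b(\tilde z) x, A^{-1} b(Z) x \ra \\
&\qquad = \frac2r \la A^{-1} \ex^{\nu_r} b(\tilde z) x, b(z) \chi \ra + \frac2r \la A^{-1} b(z) x, b(\tilde z) \chi \ra + 2 \la (\DD_r B(z)) b(\tilde z) x, \chi \ra.
\end{split} \label{eq:II}
\end{gather}
\end{Lem}

\begin{proof}
Since $w^{-1} \dot w \in \Gamma$, identity~\eqref{eq:mc} gives
\begin{align} \label{eq:hor}
\la X, \DD_p \dot p \ra = 2 \la \ex^\nu X y, \dot y \ra \qquad (X \in \Gamma^\perp).
\end{align}
We compare the terms of order $|z|^3$ on $\Sigma$. By~\eqref{eq:normal} and~\eqref{eq:RZ}, the time derivative of any $O_2$ is $O(|z|^4)$ on $\Sigma$. This applies to $u$ and to the remainder in the formula for $y_E$. Therefore
\begin{align*}
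\DD_p \dot p &= \DD_r (RA + B(Z)) + O(|z|^4), & \dot y_0 &= \chi + O(|z|^3), \\
\dot y_E &= -r^{-1} A^{-1} (b(Z) x + b(z) \chi) + O(|z|^4), & \ex^\nu &= \ex^{\nu_r} (I + \DD_r B(z)) + O(|z|^2).
\end{align*}
Recall that $\ex^{\nu_r}$ preserves $E$ and is the identity on $\R^d$.

For $X = A$, the vector $\ex^\nu X y = \ex^\nu A y_E$ is $O(|z|)$ and its component in $\R^d$ is $O(|z|^2)$. So the right-hand side of~\eqref{eq:hor} is $O(|z|^4)$, which gives~\eqref{eq:I}. For $X = B(\tilde z)$ we have
\begin{align*}
(\ex^\nu X y)_E &= \ex^{\nu_r} b(\tilde z) x + O(|z|), \\
(\ex^\nu X y)_0 &= r^{-1} b(\tilde z)^* A^{-1} b(z) x + \big( (\DD_r B(z)) b(\tilde z) x \big)_0 + O(|z|^2).
\end{align*}
Substituting in~\eqref{eq:hor} and using the skew-symmetry of $A^{-1}$ gives~\eqref{eq:II}.
\end{proof}

The leading part $\dot x = \chi$, $\dot z = Z$ is homogeneous in $z$. In polar coordinates $z = \rho \zeta$, after division by $\rho^2$, it becomes the vector field
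\begin{align} \label{eq:Y0}
Y^0: \qquad x' = -\frac{1}{2r} C(\zeta) x, \qquad r' = 0, \qquad \rho' = \rho \la \zeta, Z \ra, \qquad \zeta' = Z - \la \zeta, Z \ra \zeta,
\end{align}
where $Z = Z(x,r,\zeta)$. Primes refer to a new time $\tau$. We now relate $Y^0$ to the true flow.

\begin{Prop} \label{prop:reduction}
Let $S \subset \Sph_+ \times (0,2)$ be an open set of damped points, $S_0 \subset S$ open and relatively compact, $l \geq 2$, and $\mathcal{Q} = S_0 \times (-1,1) \times \Sph^{k-1}$. There are $C^l$ vector fields $Y$ on $\mathcal{Q}$, arbitrarily $C^l$-close to $Y^0$ and equal to $Y^0$ on $\{\rho = 0\}$, for each of which the following holds.

There are an open set $U_1 \subset G$ and a $C^1$ submersion $\Theta_1$ of $U_1$ onto $\mathcal{Q} \cap \{\rho > 0\}$. Suppose that $\cv{w}$ is an integral curve of $W_\Gamma$ with $\cv{w}(0) \in U_1$, that the $Y$-orbit $(x,r,\rho,\zeta)(\tau)$ of $\Theta_1(\cv{w}(0))$ stays in $\mathcal{Q}$ for all $\tau \geq 0$, and that $\rho(\tau)$ decays exponentially. Then there is an increasing homeomorphism $t \mapsto \tau(t)$ of $[0, \infty)$ such that\footnote{We write $\tau(t) \asymp \log t$ when the quotient lies between two positive constants for all large $t$.} $\tau(t) \asymp \log t$ and
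\begin{align*}
\lim_{t \to \infty} \dist \big( \cv{w}(t), w_{x(\tau(t)), r(\tau(t))} \big) = 0.
\end{align*}
\end{Prop}

\begin{proof}
For small $\epsilon > 0$ substitute
\begin{align} \label{eq:blowup}
z = \epsilon \rho \zeta, \qquad h = (\epsilon \rho)^3 \big( L^{-1} h_3(x,r,\zeta) + \eta \big),
\end{align}
with $(x,r,\rho,\zeta,\eta)$ in a fixed compact neighborhood of $\overline{\mathcal{Q}} \times \{0\}$. Where $\rho > 0$ this is a change of coordinates in $G$. Each $O_j$ becomes $(\epsilon \rho)^j$ times a smooth function of $(x, r, \epsilon \rho, \zeta, \eta)$. So~\eqref{eq:normal} extends smoothly across $\rho = 0$, in the form
\begin{align*}
\frac{\dd}{\dd t} (x,r,\rho,\zeta) = \epsilon^2 \rho^2 \, \mathcal{Y}, \qquad \dot\eta = -L \eta + \epsilon \rho \, \mathcal{R}.
\end{align*}
Here $\mathcal{Y}$ and $\mathcal{R}$ are smooth in $(x,r,\rho,\zeta,\eta,\epsilon)$, and $\mathcal{Y} = Y^0$ wherever $\eta = 0$ and $\epsilon \rho = 0$.

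For $\epsilon = 0$ this field satisfies the hypotheses of Lemma~\ref{lem:fenichel}, with base $S \times \R \times \Sph^{k-1}$ and fiber variable $\eta$. For small $\epsilon$ we get a graph $\eta = \Psi$ over $\mathcal{Q}$ and a submersion onto it, and we identify the graph with $\mathcal{Q}$. Put $Y = \mathcal{Y}|_{\eta = \Psi}$. Then $Y \to Y^0$ in $C^l$ as $\epsilon \to 0$. On $\{\rho = 0\}$ the base variables do not move, so tangency to the graph forces $L \Psi = 0$. Thus $\Psi = 0$ and $Y = Y^0$ there.

Let $\Theta_1$ be the restriction of the submersion to the set $U_1$ of points which have $\rho > 0$ and whose images have $\rho > 0$. It is onto $\mathcal{Q} \cap \{\rho > 0\}$, because it is the identity on the graph.

On the graph, the flow is that of $Y$ with $t = \int_0^\tau (\epsilon \rho)^{-2}$. We have $|\rho'| \leq c \rho$ for some constant $c$. Under our hypothesis $\rho(\tau)$ therefore lies between two decaying exponentials, and $\tau \asymp \log t$. The constant factor in the time of~\eqref{eq:flow} does not affect this. By Lemma~\ref{lem:fenichel}(2), $\cv{w}$ is asymptotic to this orbit in the graph. The latter is asymptotic to $w_{x,r}$, by~\eqref{eq:blowup} and since $\rho \to 0$.
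\end{proof}

\section{Reference trajectories of corank two} \label{sec:two}

When $k = 1$ the variable $\zeta$ is constant, and~\eqref{eq:Y0} rotates $x$ uniformly. What has to be checked is that this rotation makes $\rho$ decrease.

\begin{Thm} \label{thm:tori}
Let $n \geq 5$ be odd and $s = \lfloor (n-1)/4 \rfloor$. There are a bracket-generating subspace $\Gamma \subset \so(n)$ of codimension two and a non-empty open set $U \subset \SO(n)$ such that, for the field $W_\Gamma$ and every $w_0 \in U$, the set $\omega(w_0)$ is a smoothly embedded torus of dimension $s$.
\end{Thm}

\begin{proof}
Take $E = \R^{2s}$ and $d = n - 2s \geq 2s+1$. Let $\lambda_1, \ldots, \lambda_s > 0$ be rationally independent, let $A_0 = \bigoplus_j \lambda_j^{-1} J$, and let $b_0: \R^d \to E$ be the projection onto the last $2s$ coordinates. We use the data
\begin{align*}
k = 1, \qquad A = \delta^2 A_0, \qquad K = 0, \qquad b(z) = z b_0.
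\end{align*}
The subspace $\Gamma$ in~\eqref{eq:Gamma} does not depend on $\delta$, which only serves to locate $U$. Write $b_0 x = \delta \beta$, with $\beta = (\beta_1, \ldots, \beta_s) \in (\R^2)^s$, and put
\begin{align*}
S &= \{ (x,r) : x \in \Sph_+, \ \tfrac12 < |\beta_j| < 4 \text{ for all } j, \ |r - 1| < \tfrac12 \}, \\
S_0 &= \{ (x,r) \in S : x_1 > \tfrac12, \ 1 < |\beta_j| < 3 \text{ for all } j, \ |r - 1| < \tfrac14 \}.
\end{align*}
Each complex eigenvector of $A_0$ is a multiple of $(1, \pm i)$ in one of the $s$ planes, so $\beta^*$ does not annihilate it. By Lemma~\ref{lem:damped} all the points of $S$ are damped for small $\delta$.

Apply Lemma~\ref{lem:cubic} with $z = \tilde z = 1$. We have $\chi = -(2r\delta)^{-1} b_0^* A_0^{-1} \beta$ and $|B(1)|^2 = 2s$, and both $\DD_r$ and $\ex^{\nu_r}$ are $I + O(\delta^2)$. Equation~\eqref{eq:I} gives $RA = O(\delta^2) Z$. Since $\la \beta, A_0^{-1} \beta \ra = 0$, equation~\eqref{eq:II} becomes
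\begin{align*}
(2s + O(\delta^2)) Z = -\frac{2}{r^2 \delta^2} |A_0^{-1} \beta|^2 + O(1),
\end{align*}
uniformly on $S$. We fix $\delta$ so small that $Z(x,r,1) \leq -1$ on $S$ and $S_0 \neq \emptyset$.

Take $Y$ from Proposition~\ref{prop:reduction} so close to $Y^0$ that $|Y - Y^0| \leq |\rho|/2$. On $\{\zeta = 1, \ \rho > 0\}$ we then have
\begin{align*}
\rho' \leq -\rho/2, \qquad r' = O(\rho), \qquad x' = -\frac{1}{2r} C(1) x + O(\rho).
\end{align*}
Let $\theta(\tau) = \int_0^\tau (2r)^{-1}$. As long as the orbit stays in $\mathcal{Q}$, the total variations of $r$ and of $\ex^{\theta C(1)} x$ are $O(\rho(0))$. The rotations $\ex^{\theta C(1)}$ preserve $S_0$. So there is a non-empty open set of initial points, with $\rho(0) > 0$ small, whose orbits stay in $\mathcal{Q}$ forever and satisfy
\begin{align*}
r \to r_\infty, \qquad x - \ex^{-\theta C(1)} x_\infty \to 0, \qquad \theta \to \infty
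\end{align*}
for some $(x_\infty, r_\infty) \in S_0$. Let $U$ be the preimage of that open set under $\Theta_1$.

The matrix $C(1)$ rotates the $s$ planes with frequencies $\delta^{-2} \lambda_j$, and $x_\infty$ has a non-zero component in each of them. By Kronecker's theorem the limit set of $x(\tau)$ is an $s$-torus in $\Sph_+$. By Proposition~\ref{prop:reduction}, $\omega(w_0)$ is its image under the embedding $x \mapsto w_{x, r_\infty}$.
\end{proof}

\begin{Rem}
For $n = 5$ the example is
\begin{align*}
\Gamma = \{ X \in \so(5) : X_{45} = 0, \ X_{24} + X_{35} = 0 \}.
\end{align*}
When $n \equiv 3 \pmod 4$ the reference need not be constant. The generator $X$ of the rotations of the first two coordinates then lies in $\Gamma$ and commutes with $\Gamma^\perp$. So the periodic reference $\ex^{tX}$ has corank two and produces the same field $W_\Gamma$.
\end{Rem}

\section{Existence of systems with prescribed limit dynamics} \label{sec:universal}

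Let $D \subset \R^N$ be the closed unit ball, $\mathring D$ its interior, and $\T = \R / 2\pi\Z$. By an \emph{inward field} we mean a map $f: D \times \T \to \R^N$ that points strictly into $D$ along $\partial D$. We write $\Phi^f_\tau$, $\tau \geq 0$, for the flow on $D \times \T$ of
\begin{align*}
\xi' = f(\xi, \theta), \qquad \theta' = 1.
\end{align*}

\begin{Thm} \label{thm:main}
Let $f$ be a smooth inward field, $l \geq 2$ and $\varepsilon > 0$. There exist an odd $n$, a bracket-generating subspace $\Gamma \subset \so(n)$, a non-empty open box $P$ in $\R^2$ or $\R^3$, and
\begin{enumerate}
\item a $C^l$ family $(f_\alpha)_{\alpha \in P}$ of inward fields with $\|f_\alpha - f\|_{C^l} < \varepsilon$;
\item a smooth embedding $\iota: D \times \T \times P \to \SO(n)$ whose image consists of zeros of $W_\Gamma$;
\item an open set $U \subset \SO(n)$ and a surjective $C^1$ submersion $\Theta: U \to \mathring D \times \T \times P$,
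\end{enumerate}
with the following property. Let $\cv{w}$ be the integral curve of $W_\Gamma$ starting at $w_0 \in U$, and write $\Theta(w_0) = (q, \alpha)$ with $q \in \mathring D \times \T$. Then there is an increasing homeomorphism $\tau$ of $[0,\infty)$, with $\tau(t) \asymp \log t$, such that
\begin{align*}
\lim_{t \to \infty} \dist \big( \cv{w}(t), \iota(\Phi^{f_\alpha}_{\tau(t)}(q), \alpha) \big) = 0.
\end{align*}
In particular, $\omega(w_0)$ is the image under $\iota(\cdot, \alpha)$ of the $\omega$-limit set of $q$ for $\Phi^{f_\alpha}$.
\end{Thm}

We shall arrange that, in~\eqref{eq:Y0}, $\zeta$ settles quickly on an eigenvector of a matrix depending on $x$. The entries of this eigenvector will be close to multiples of monomials, and $C(\zeta)$ will combine them into the desired field. Two lemmas of linear algebra prepare the proof. The first says that the relevant coefficients in~\eqref{eq:II} can be prescribed independently.

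\begin{Lem} \label{lem:realize}
Let $k \geq d$. Let $C: \R^k \to \so(d)$ and $\widehat C: \R^d \to \so(k)$ be homogeneous quadratic maps, and let $Q$ be a positive definite $k \times k$ matrix. For $E = \R^{2kd}$ there are an invertible $A_0 \in \so(E)$ and linear maps $b_0: \R^k \to \mathrm{Hom}(\R^d, E)$ and $K: \R^k \to \so(E) \cap A_0^\perp$ such that, with $\beta_x z = b_0(z) x$,
\begin{align*}
b_0(z)^* A_0^{-1} b_0(z) = C(z), \qquad \beta_x^* A_0^{-1} \beta_x = \widehat C(x), \qquad K^* K = Q,
\end{align*}
and such that $\beta_x^* a \neq 0$ for every $x \neq 0$ and every complex eigenvector $a$ of $A_0$.
\end{Lem}

\begin{proof}
Take $A_0 = \bigoplus_{j=1}^{kd} jJ$. The map $K$ exists because $\dim \so(E) > k$. Polarize $C$ and $\widehat C$ to symmetric bilinear maps, and define an alternating form on $F = \R^k \otimes \R^d$ by
\begin{align*}
\Omega(z \otimes x, \tilde z \otimes \tilde x) = \la x, C(z, \tilde z) \tilde x \ra + \la z, \widehat C(x, \tilde x) \tilde z \ra.
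\end{align*}
The sum of $\Omega$ and the canonical symplectic form of $F \oplus F^*$ is non-degenerate. It is therefore isomorphic to the symplectic form $\la \cdot, A_0^{-1} \cdot \ra$ of $E$. This gives an injective linear map $\jmath: F \to E$ which pulls the latter form back to $\Omega$. For any $g$ in the symplectic group of $E$, the formula $b_0(z) x = g \jmath(z \otimes x)$ then satisfies the first two identities, as one sees by putting $\tilde z = z$ or $\tilde x = x$.

The complex eigenvectors of $A_0$ are the multiples of $a_j \pm i J a_j$, where $a_j$ is a unit vector in the $j$-th plane. So it suffices to choose $g$ such that each bilinear form $(z,x) \mapsto \la a_j, g \jmath(z \otimes x) \ra$ has rank $d$. For a single $j$ such a $g$ exists, since $k \geq d$, $\jmath$ is injective, and the symplectic group is transitive on non-zero covectors. This group is a connected analytic manifold, so the suitable $g$ form a dense open set. We take $g$ in the intersection of these sets over all $j$.
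\end{proof}

The second lemma uses the familiar device of producing monomials with shifts on words. Fix $\ell \geq 1$. Let $\R^k$ have an orthonormal basis $(\cv{e}_\gamma)$ indexed by the words $\gamma$ of length $|\gamma| \leq \ell$ in the letters $1, \ldots, N+3$, including the empty word $\emptyset$. Let $T_i \cv{e}_\gamma = \cv{e}_{i\gamma}$ if $|\gamma| < \ell$, and $T_i \cv{e}_\gamma = 0$ otherwise. For $g \in \R^{N+3}$ let $g_\gamma$ be the product of the $g_i$ over the letters $i$ of $\gamma$, and put
\begin{align*}
M(g) = I + \cv{e}_\emptyset \cv{e}_\emptyset^* + \lambda \sum_i g_i (T_i - T_i^*).
\end{align*}

\begin{Lem} \label{lem:words}
For small $\lambda > 0$ and $g \in [-3,3]^{N+3}$, the matrix $M(g)$ has a simple real eigenvalue tending to $2$ as $\lambda \to 0$, while its other eigenvalues tend to $1$, uniformly in $g$. The former has a unit eigenvector $\zeta^*(g)$, smooth in $g$, such that
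\begin{align*}
\lambda^{-|\gamma|} \zeta^*_\gamma(g) \longrightarrow g_\gamma \qquad (\lambda \to 0)
\end{align*}
uniformly in $g$, with all derivatives.
\end{Lem}

\begin{proof}
With $\Delta = \diag(\lambda^{|\gamma|})$ we have
\begin{align*}
\Delta^{-1} M(g) \Delta = I + \cv{e}_\emptyset \cv{e}_\emptyset^* + \sum_i g_i (T_i - \lambda^2 T_i^*).
\end{align*}
At $\lambda = 0$ the right-hand side is triangular with diagonal $(2,1,\ldots,1)$, and $(g_\gamma)_\gamma$ is an eigenvector for the eigenvalue $2$. As this eigenvalue is simple, the eigenvector with $\emptyset$-coordinate $1$ continues smoothly in $(g, \lambda)$. Its image under $\Delta$ has norm $1 + O(\lambda^2)$, and we normalize it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\varepsilon$ so small that every field within $\varepsilon$ of $f$ is inward. Identify $\R^N$, by central projection, with the hemisphere of unit vectors $\xi \in \R^{N+1}$ with $\xi_1 > 0$. Let $D_2$ and $D_3$ correspond to the open balls of radii $2$ and $3$. The parameters will be chosen in the order $\ell, \lambda, P, \mu, \delta, Y$.

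\emph{Step 1: approximation of $f$.} Let $d$ be the odd one of the numbers $N+3$ and $N+4$. Let $P_1$ be the open box of half-width $\frac14$ centered at $\alpha^0 = (1,0,1)$ in the space of
\begin{align*}
\alpha = (\alpha_1, \alpha_2, r) \in \R \times \R^{d - N - 3} \times \R.
\end{align*}
On $D_3 \times \T \times P_1$ define
\begin{align*}
g(\xi, \theta, \alpha) = r^{-1} \alpha_1 \xi_1 \, (\alpha_1 \xi, \cos\theta, \sin\theta) \in (-3,3)^{N+3}.
\end{align*}
The map $g^0 = g(\cdot, \cdot, \alpha^0)$ is an embedding, since $g^0 / \sqrt{g^0_1} = (\xi, \cos\theta, \sin\theta)$. Regarding $f$ as tangent to the sphere, we have $f = (f \wedge \xi) \xi$. Approximate the matrix function $f \wedge \xi$ in $C^l$ by a polynomial in $g^0$. We obtain $\ell \geq 1$ and matrices $F_\gamma \in \so(N+1)$ such that $\sum_{|\gamma| \leq \ell} g^0_\gamma F_\gamma \xi$ is within $\varepsilon/4$ of $f$ in $C^l(D \times \T)$.

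Let $k$ be the number of words of length at most $\ell$, so that $k \geq N+4 \geq d$, and put
\begin{align*}
F(z) = \sum_{|\gamma| \leq \ell} \lambda^{-|\gamma|} z_\emptyset z_\gamma F_\gamma \qquad (z \in \R^k).
\end{align*}
By Lemma~\ref{lem:words} we can fix a small $\lambda$, and then an open box $P \ni \alpha^0$ relatively compact in $P_1$, such that
\begin{align} \label{eq:approx}
\big\| F\big(\zeta^*(g(\cdot, \cdot, \alpha))\big) \xi - f \big\|_{C^l(D \times \T)} < \varepsilon/2 \qquad (\alpha \in P).
\end{align}
We also require that the eigenvalue of $M(g)^{-1}$ at $\zeta^*(g)$ be positive and smaller than the real parts of all its other eigenvalues. This too holds for small $\lambda$.

\emph{Step 2: the system.} For small $\mu > 0$ parametrize an open subset of $\Sph_+ \subset \R^{N+1} \oplus \R^2 \oplus \R^{d-N-3}$ by
\begin{align} \label{eq:x}
x = \Big( \mu \alpha_1 \xi, \ \sqrt{1 - \mu^2 \alpha_1^2 - \mu^2 |\alpha_2|^2} \, (\cos\theta, \sin\theta), \ \mu \alpha_2 \Big).
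\end{align}
This identifies $D_3 \times \T \times P_1$ with a relatively compact open subset $S_0$ of $S = \Sph_+ \times (\frac12, \frac32)$. Define quadratic forms $q_i(x) = \mu^{-2} x_1 x_i$ for $i \leq N+1$, and $q_i(x) = \mu^{-1} x_1 x_i$ for $i = N+2, N+3$. Then $q_i(x)/r = g_i(\xi, \theta, \alpha) + O(\mu^2)$. Here and below, estimates hold with all derivatives in the coordinates $(\xi, \theta, \alpha, \zeta)$.

Apply Lemma~\ref{lem:realize} to
\begin{align*}
C(z) = -2 \big( F(z) \oplus |z|^2 J \oplus 0 \big), \qquad \widehat C(x) = \frac{\mu \lambda}{2} \sum_i q_i(x) (T_i - T_i^*), \qquad Q = \mu (I + \cv{e}_\emptyset \cv{e}_\emptyset^*).
\end{align*}
Define $\Gamma$ by~\eqref{eq:Gamma} with the data $A = \delta^2 A_0$, $b = \delta b_0$ and $K$. Then $n = d + 2kd$ is odd and $k + 1 < n - 1$, so $\Gamma$ is bracket-generating. The map $C$ of~\eqref{eq:Gamma} is the one just prescribed, whatever $\delta$ is. By Lemma~\ref{lem:damped}, with $\mathcal{B} = \{\beta_x : |x| = 1\}$ and $B_0 = K$, all the points of $S$ are damped for small $\delta$. The equations for $x$ and $r$ in~\eqref{eq:Y0} are exactly
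\begin{align} \label{eq:base}
\xi' = r^{-1} F(\zeta) \xi, \qquad \theta' = r^{-1}, \qquad \alpha' = 0.
\end{align}

\emph{Step 3: the field $Z$.} Divide~\eqref{eq:I} by $\delta^2$, and regard~\eqref{eq:I}--\eqref{eq:II} as a linear system in the unknowns $\widehat R = \delta^2 R$ and $Z$. Its coefficients and its right-hand side are smooth up to $\delta = 0$. There it reduces to $\widehat R = 0$ and
\begin{align*}
\Big( Q + \frac2r \widehat C(x) \Big) Z = -\frac{1}{2r^2} \nabla_z |C(z) x|^2.
\end{align*}
The matrix on the left is $\mu M((q_i(x)/r)_i)$. It is invertible, because its symmetric part is positive definite. So, for fixed $\mu$, the field $Z$ converges with all derivatives to the solution of this equation as $\delta \to 0$. By~\eqref{eq:x}, the quartic polynomial $|C(z) x|^2$ differs from $4|z|^4$ by one with coefficients $O(\mu^2)$. Hence, for $|\zeta| = 1$,
\begin{align} \label{eq:Zlimit}
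\lim_{\delta \to 0} \mu Z(x,r,\zeta) = -8 r^{-2} M(g)^{-1} \zeta + O(\mu^2).
\end{align}

\emph{Step 4: elimination of $\zeta$.} Let $Y_*$ be the vector field on $\mathcal{Q} = S_0 \times (-1,1) \times \Sph^{k-1}$ for which $(\xi, \theta, \alpha)$ is constant and
\begin{align*}
\rho' = -8 r^{-2} \la \zeta, M(g)^{-1} \zeta \ra \rho, \qquad \zeta' = -8 r^{-2} \big( M(g)^{-1} \zeta - \la \zeta, M(g)^{-1} \zeta \ra \zeta \big).
\end{align*}
In these coordinates $Y_*$ does not depend on $\mu$ or $\delta$. It vanishes on $\{\rho = 0, \ \zeta = \zeta^*(g)\}$. Let $\kappa_1, \ldots, \kappa_k$ be the eigenvalues of $8 r^{-2} M(g)^{-1}$, with $\kappa_1$ corresponding to $\zeta^*(g)$. The linearization of $Y_*$ in $(\rho, \zeta)$ has the eigenvalues $-\kappa_1$ and $\kappa_1 - \kappa_j$, $j \geq 2$. By the choice of $\lambda$ they have negative real parts. So $Y_*$ satisfies the hypotheses of Lemma~\ref{lem:fenichel}, the fiber being $\R \oplus \zeta^*(g)^\perp$. As the relatively compact open set we use $D_2 \times \T \times P$.

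Take $Y$ from Proposition~\ref{prop:reduction}, with $l+1$ in place of $l$. By~\eqref{eq:base} and~\eqref{eq:Zlimit}, we can make $\mu Y$ as close to $Y_*$ in $C^{l+1}$ as we wish, by choosing first $\mu$, then $\delta$, then $Y$. Both fields are tangent to $\{\rho = 0\}$. Lemma~\ref{lem:fenichel} therefore gives a graph
\begin{align*}
\mathcal{G} = \{ \rho = 0, \ \zeta = \Psi(\xi, \theta, \alpha) \}
\end{align*}
over $D_2 \times \T \times P$, with $\Psi$ as close to $\zeta^*(g)$ in $C^l$ as we wish, and a submersion $\Theta_2$ onto $\mathcal{G}$. Put
\begin{align*}
f_\alpha(\xi, \theta) = F(\Psi(\xi, \theta, \alpha)) \xi, \qquad \iota(\xi, \theta, \alpha) = w_{x,r},
\end{align*}
with $x$ given by~\eqref{eq:x}. By~\eqref{eq:approx} we may assume that $\|f_\alpha - f\|_{C^l} < \varepsilon$. This gives (1) and (2).

Since $Y = Y^0$ on $\{\rho = 0\}$, equations~\eqref{eq:base} show that the flow of $Y$ on $\mathcal{G}$ fixes $\alpha$ and moves $(\xi, \theta) \in D \times \T$ by $\Phi^{f_\alpha}_{\tau/r}$. In particular, the part $\mathcal{G}^\circ$ of $\mathcal{G}$ over $\mathring D \times \T \times P$ is forward invariant. We identify it with its base, and define
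\begin{align*}
U = \Theta_1^{-1} \big( \Theta_2^{-1}(\mathcal{G}^\circ) \big), \qquad \Theta = \Theta_2 \circ \Theta_1.
\end{align*}
This is a $C^1$ submersion. At a point of $\mathcal{G}$ the fiber of $\Theta_2$ is complementary to $\mathcal{G} \subset \{\rho = 0\}$. So it is not tangent to $\{\rho = 0\}$, and it meets $\{\rho > 0\}$. Hence $\Theta$ is surjective, which gives (3).

Finally let $w_0 \in U$. By Lemma~\ref{lem:fenichel}(2) the $Y$-orbit of $\Theta_1(w_0)$ stays in $\mathcal{Q}$ and approaches the orbit of $\Theta(w_0)$ exponentially. In particular $\rho$ decays exponentially. Proposition~\ref{prop:reduction} now gives the stated limit, once $\tau/r$ is renamed $\tau$.
\end{proof}

\begin{Cor} \label{cor:strange}
Suppose that the flow of a smooth inward field has a hyperbolic attractor\footnote{That is, a compact, topologically transitive hyperbolic set which is the maximal invariant set of a trapping neighborhood in $\mathring D \times \T$.} $\mathcal{A}$. Then there are an odd $n$, a bracket-generating $\Gamma \subset \so(n)$ and a non-empty open set $U' \subset \SO(n)$ such that, for the field $W_\Gamma$, the set $\omega(w_0)$ is homeomorphic to $\mathcal{A}$ for Haar-almost every $w_0 \in U'$. One can take for $\mathcal{A}$ the suspension of the Plykin attractor, which is locally the product of a disc and a Cantor set.
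\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $l = 2$ and $\varepsilon$ small. By structural stability~\cite[\S 18.2]{kh}, each $\Phi^{f_\alpha}$ has a hyperbolic attractor $\mathcal{A}_\alpha$ homeomorphic to $\mathcal{A}$. It depends continuously on $\alpha$, and its basin contains a fixed open neighborhood $O \subset \mathring D \times \T$ of $\mathcal{A}$.

By Bowen and Ruelle~\cite{br}, for a $C^2$ flow the orbit of Lebesgue-almost every point in the basin of a hyperbolic attractor is equidistributed with respect to a measure whose support is the attractor. So the set of $(q, \alpha) \in O \times P$ for which the $\omega$-limit set of $q$ differs from $\mathcal{A}_\alpha$ meets each $O \times \{\alpha\}$ in a null set. It is a Borel set, hence null by Fubini's theorem. Its preimage under the $C^1$ submersion $\Theta$ is null too, and we take $U' = \Theta^{-1}(O \times P)$.

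The Plykin attractor~\cite[\S 17.2]{kh} is a hyperbolic attractor of an orientation-preserving embedding of a planar disc into itself. Such an embedding extends to the period map of a compactly supported time-periodic vector field. After rescaling, the support lies in $\mathring D$, and a modification near $\partial D$ makes the field inward.
\end{proof}

\begin{Rem}
The formula for $V$ entered only through Lemma~\ref{lem:coord}. On $\SU(n)$ one has $V(w) = |\tr w|^2 - 1$, whose gradient at real matrices is real and equals $4(2 - \tr \ex^\nu) \sinh \nu$ at $\sigma_y \ex^\nu$. So Lemma~\ref{lem:coord} holds for its restriction to $\SO(n)$, with $4n - 8$ in place of $2n - 8$. If the orthogonal complement in~\eqref{eq:Gamma} is taken in $\mathfrak{su}(n)$, it is still bracket-generating and $W_\Gamma$ is tangent to $\SO(n)$. Theorems~\ref{thm:tori} and~\ref{thm:main} therefore also hold on $\SU(n)$, $n$ odd, but with $U$ open only in the subgroup $\SO(n)$.
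\end{Rem}

\begin{Rem}
In Theorem~\ref{thm:main} both $n$ and the corank depend on $f$, $l$ and $\varepsilon$, and we make no claim about perturbations of $\Gamma$. By Proposition~\ref{prop:regular} and Theorem~\ref{thm:tori}, the least corank at which the tracking error can fail to converge is one or two. We do not know which.
\end{Rem}

\end{document}
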